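# Optimal Rates for Additive Models with Homogeneous Components when Size Is Heavy Tailed

Claude

*Autonomous unpublished manuscript*

**Abstract**

A homogeneous function is determined by its values at any one scale, so a large firm carries information about small ones. We ask how much this information is worth in an additive model with homogeneous components of known degree and smoothness. We impose no moment condition on size, only regularity of the input ratios and a non-collinearity condition. We construct an estimator whose componentwise rates solve a coupled system of equations. Under Gaussian errors these rates are minimax up to constants when every component has at least four inputs. They are also minimax for any number of inputs when size is Pareto and the components have finite means. With infinite variance the classical rates are too slow, the degrees of homogeneity enter the exponents, and the oracle property of additive models can fail. For general size distributions the threshold of four inputs cannot be lowered.

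## 1 Introduction

Homogeneity is a statement about all scales, but it is usually analysed on a bounded range of them. Härdle, Kim and Tripathi (2000) study the model

$$y_i=f_1(X_{i1})+\dots+f_J(X_{iJ})+\varepsilon_i \tag{1.1}$$

with $J=2$, where $f_j$ is homogeneous of known degree $\alpha_j$ in $p_j+1$ inputs. For compactly supported inputs, and under bandwidth conditions, they obtain the rate $n^{-2/(4+p_j)}$ for a twice differentiable component. This is also the rate when $f_j$ is the only component (Tripathi and Kim, 2003). The degrees play no part in it.

That a component can be estimated as fast as if the others were known is called the *oracle property*. It goes back to Stone (1985). Horowitz, Klemelä and Mammen (2006), Wahl (2014) and van de Geer and Muro (2015) establish it in increasing generality, the last two for nuisance components much rougher than the target. Ferrere, Gamboa and Loubes (2026) treat unknown dependent designs. For varying coefficient models, of which (1.1) is an instance, see Lee, Mammen and Park (2012) and Klopp and Pensky (2015). In these works the variables multiplying the unknown functions are constant, bounded or square integrable.

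Firm size, however, is close to Pareto with index one (Axtell, 2001). At a large firm the noise may be small relative to output. But such a firm also magnifies the error made in every other component, so the components compete for the same few observations. What accuracy can each of them reach?

Our answer is the system (2.2), which has one equation per component and is defined without any moment condition. Under the conditions of Section 3, a single estimator attains its solution for all components without knowing the design distribution (Theorem 1). If each component has at least four inputs and the errors are Gaussian, no estimator does better, even one that knows the design distribution (Theorem 2). The bounds match for every sample size and contain no logarithms. With two or three inputs, the solution can be beaten by differencing close pairs of observations (Theorem 3).

As an example, take two twice differentiable, linearly homogeneous components with four and two inputs. Let the noise be homoscedastic and size be Pareto with index one. The classical rate for the second component is $n^{-2/5}$, and its oracle rate is $n^{-2/3}$. Its minimax rate is $n^{-14/25}$.

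The closest phenomenon we know is due to Phillips and Wang (2023). They show that, with integrated regressors, the approximation error of a kernel estimator of a functional coefficient acts as additional noise. We show that an effect of this kind binds all estimators, and we determine how it passes between components. Pathak, Wainwright and Xiao (2024) characterize minimax risks for general random designs over ellipsoids by a variational problem involving a random matrix; here the answer reduces to $J$ scalar equations. These resemble the interference equations of Tse and Hanly (1999), and we handle them by a comparison argument like that of Yates (1995).

Section 2 introduces the equations and the estimator. Section 3 states the risk bounds, and Section 4 applies them to Pareto sizes. Proofs are in the Appendix.

## 2 Estimation

### 2.1 Numeraires and the Rate Equations

Following Härdle, Kim and Tripathi, choose a numeraire among the inputs of $f_j$. Let $A_{ij}$ be the numeraire raised to the power $\alpha_j$, and let $U_{ij}$ be the ratios of the other inputs to it, rescaled to $[0,1]^{p_j}$. Then (1.1) becomes

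$$y_i=\sum_{j=1}^J A_{ij}\beta_j(U_{ij})+\varepsilon_i. \tag{2.1}$$

A component that is not homogeneous has $A_{ij}=1$, with its arguments as $U_{ij}$. We allow multipliers of either sign. If the error scale is a known function of the numeraires, we divide (2.1) by it. Thus $A_{ij}$ measures signal relative to noise, and errors proportional to output lead back to bounded multipliers.

Let $\beta_j$ have smoothness $s_j>0$, and put $\gamma_j=p_j/s_j$ and $\gamma=\min_j\gamma_j$. Write $(A,U)$ for a generic observation of the covariates. For $x\in(0,\infty)^J$ define

$$D(x)=1+\sum_kA_k^2x_k^2,\qquad S_j(x)=E\,\frac{A_j^2x_j^2}{D(x)}.$$

The *rate vector* $r=r(n)$ is the solution of

$$r_j^{-\gamma_j}=n\,E\left[\frac{A_j^2r_j^2}{1+A_1^2r_1^2+\dots+A_J^2r_J^2}\right],\qquad j=1,\dots,J. \tag{2.2}$$

Lemma 1 shows that it exists and is unique. We write $M_j=r_j^{-\gamma_j}$.

The equations can be read as follows. Describing $\beta_j$ to accuracy $r_j$ takes about $M_j$ parameters. Each observation supplies one degree of freedom, which is divided among the noise and the components in proportion to their squared contributions to the residual. System (2.2) says that each component receives as many degrees of freedom as it needs.

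### 2.2 Multi-Step Procedure

The procedure uses the constant $L$ of Section 3. It also uses tuning constants $\eta,\delta,b\in(0,1)$ and $\Lambda\ge1$, which are fixed in the Appendix. Put $m_t=2L(1+\delta)^t$.

From the first half of the sample, form the empirical versions $\hat S_j$ of $S_j$. Let $x_t=(x_{1t},\dots,x_{Jt})$ solve $m_tx_j^{\gamma_j}\hat S_j(x)=1$ for all $j$. Cut the second half into batches $\mathcal B_1,\dots,\mathcal B_{t^*}$ of sizes $\lceil\Lambda m_t\rceil$, using as many as fit. If none fits, or if some $\hat S_j(\mathbf 1)<1/(2L)$, return zero.

Let $\mathcal Q_{jt}$ be the coarsest dyadic partition of $[0,1]^{p_j}$ into cubes of volume at most $bx_{jt}^{\gamma_j}$. Let $\Pi_{jt}$, with kernel $K_{jt}$, be the Lebesgue $L^2$ projection onto piecewise polynomials on $\mathcal Q_{jt}$ of degree $\lceil\max_k\max(s_k,p_k/2)\rceil$. Starting from $\hat\beta_{j0}=0$, compute

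$$\hat\beta_{jt}(u)=\hat\beta_{j,t-1}(u)+\frac{\eta\, m_tx_{jt}^{2+\gamma_j}}{|\mathcal B_t|}\sum_{i\in\mathcal B_t}\frac{A_{ij}K_{jt}(u,U_{ij})}{D_i(x_t)}\,\hat\varepsilon_i, \tag{2.3}$$

where $\hat\varepsilon_i=y_i-\sum_kA_{ik}\hat\beta_{k,t-1}(U_{ik})$. The estimator $\hat\beta_j$ is $\hat\beta_{jt^*}$ clipped to $[-1,1]$.

Recursion (2.3) is a normalized gradient method (Nagumo and Noda, 1967) on a growing sieve (compare Zhang and Simon, 2022). It inverts no local design matrix. This matters because a cube may contain only a bounded number of informative observations.

## 3 Minimax Theory

Fix $L\ge1$ and let $n\ge L$. We use the following conditions.

**A1.** The $(A_i,U_i)$ are iid. Given all covariates, the errors have mean zero, are uncorrelated, and have variance at most one.

**A2.** $\beta_j$ lies in the unit Hölder ball $\mathcal H_j$ of order $s_j$. That is, its derivatives up to order $\lceil s_j\rceil-1$ are bounded by one, and those of top order are Hölder with exponent $s_j-\lceil s_j\rceil+1$ and constant one.

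**A3.** Given $A$, the vector $U$ has a density with values in $[1/L,L]$.

**A4.** $S_j(\mathbf 1)\ge1/L$ for all $j$. For all $x\in(0,1]^J$ and $a\in\mathbb R^J$,
$$E\frac{(a^\top A)^2}{D(x)}\ge\frac1L\sum_ja_j^2\,E\frac{A_j^2}{D(x)}.$$

**A5.** Given $A$, the densities of $U_j$ and of $(U_j,U_k)$ have continuous derivatives up to order $q=\lceil\max_jp_j/2\rceil$, bounded by $L$.

The first part of A4 is a normalization. The second replaces the usual full rank condition. It holds, for some $L$, if $A_j=\bar A_jT_j$, where $\bar A$ is arbitrary, $T$ is independent of $\bar A$, the $|T_j|$ are bounded away from zero and infinity, and $ETT^\top$ is nonsingular. Indeed, replacing $T$ by $\mathbf 1$ changes $D$ by a bounded factor. Condition A5 asks for at most two derivatives when no component has more than five inputs.

Constants $c$, $C$, and those implied by $\asymp$, depend only on $J$, $L$ and the $p_j,s_j$. In particular, the law of $A$ may change with $n$.

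**Theorem 1.** *Under A1–A5 the tuning constants can be chosen, depending only on $J$, $L$ and the $p_j,s_j$, so that for every $j$*

$$\sup_uE\{\hat\beta_j(u)-\beta_j(u)\}^2\le Cr_j(n)^2.$$

For a fixed law we have $r(n)\downarrow0$. Monotone convergence in (2.2) then gives $nr_j^{2+\gamma_j}\to1/EA_j^2$. So $r_j$ is the classical rate $n^{-s_j/(2s_j+p_j)}$ if $EA_j^2<\infty$, and is strictly faster otherwise.

We turn to lower bounds. Let the errors be iid $N(0,1)$ and independent of the covariates, and define

$$\mathcal R_j=\inf_{\tilde\beta_j}\ \sup_{\beta\in\mathcal H_1\times\dots\times\mathcal H_J}E\int(\tilde\beta_j-\beta_j)^2,$$

where the estimator may use the design distribution. Number the components so that $M_1\ge\dots\ge M_J$, and set

$$w_k=A_kr_k,\qquad D_k=1+w_1^2+\dots+w_k^2,\qquad a_k=w_k/\sqrt{D_{k-1}},$$

with $D_0=1$. Finally let

$$\psi_1(a)=\min(a^2,|a|),\qquad\psi_2(a)=\log(1+a^2),\qquad\psi_p(a)=\min(a^2,1)\quad(p\ge3).$$

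**Theorem 2.** *Let the design be iid and satisfy A3 and the first part of A4. Then*

$$\mathcal R_j\ge c\,\tau_j^{-2/\gamma}r_j(n)^2,\qquad\text{where }\ \tau_j=1+\sum_{k<j}\frac{nE\psi_{p_k}(a_k)}{M_k}.$$

*If every $k<j$ has $p_k\ge3$ or $|A_k|\le L$, then $\tau_j\le C$. In that case $\mathcal R_j\asymp r_j(n)^2$ under A1–A5.*

Since $\tau_1=1$, the two theorems also identify the oracle rate in every dimension. It is the solution of (2.2) with the other components deleted.

The specification fitted to farm data by Härdle, Kim and Tripathi has one non-homogeneous component and one homogeneous component with four inputs. It is therefore covered for every size distribution that satisfies our conditions.

The restriction $p_k\ge3$ comes from the fact that $|z|^{-2}$ is locally integrable on $\mathbb R^p$ only for $p\ge3$. In lower dimensions, rare pairs of nearly equal ratios can carry most of the information. The next result shows that the restriction is needed. Differencing close pairs is a known device; see Yatchew (1997) and Robins, Li, Tchetgen and van der Vaart (2008).

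**Theorem 3.** *Let $J=2$, $p_1\in\{1,2\}$, $s_1\ge1$ and $\gamma_2<\gamma_1$. Let $U_1$, $U_2$ and $T$ be independent and uniform, with $T$ on $[1,2]$. Put $A=(1,T)/\sigma$, where $\sigma=n^{-1-1/\gamma_1}$. Then A3–A5 hold with a fixed $L$, and $r_2\asymp n^{-(2+\gamma_1)/\{\gamma_1(2+\gamma_2)\}}$. However, $\mathcal R_2\le C\bar r^2=o(r_2^2)$, where*

$$\bar r=n^{-(1+\gamma_1)/\{\gamma_1(1+\gamma_2)\}}\ \text{ if }p_1=1,\qquad\bar r=r_2(\log n)^{-1/(2+\gamma_2)}\ \text{ if }p_1=2.$$

## 4 Application to Pareto Sizes

### 4.1 Setup

Suppose a common size factor $R$ drives all numeraires:

$$A_j=R^{\alpha_j}T_j,\qquad P(R>t)=t^{-\kappa}\quad(t\ge1),\qquad\alpha_j\ge0.$$

Here $T$ is independent of $R$, its entries are bounded away from zero and infinity, and $ETT^\top$ is nonsingular. Then A4 holds. We assume A3 and A5, and let constants depend also on $\kappa$, the $\alpha_j$ and the law of $T$.

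For $\alpha_j>0$ put

$$\kappa_j=\min(2,\kappa/\alpha_j),\qquad\zeta_j=\alpha_j(\gamma_j+\kappa_j).$$

### 4.2 Results

**Corollary 4.** *(i) If each component has $p_k\ge2$ or $\alpha_k<\kappa$, then $\mathcal R_j\asymp r_j^2$ for all $j$. This holds in particular if every $A_k$ has a finite mean.*

*(ii) Let $J=2$ and $\alpha_1,\alpha_2>0$, and number the components so that $\zeta_1\ge\zeta_2$. Suppose $\kappa\notin\{2\alpha_1,2\alpha_2,2(\alpha_2-\alpha_1)\}$. The oracle rates are $n^{-1/(\gamma_j+\kappa_j)}$, and $r_j\asymp n^{-e_j}$ with*

$$e_1=\frac1{\gamma_1+\kappa_1},\qquad e_2=\begin{cases}\dfrac1{\gamma_2+2},&\kappa>2\alpha_2,\\[2ex]\dfrac{1+(\nu\alpha_2-\kappa)/\zeta_1}{\gamma_2+\nu},&\kappa<2\alpha_2.\end{cases}$$

*Here $\nu=2$ if $2(\alpha_2-\alpha_1)<\kappa$, and $\nu=\kappa/(\alpha_2-\alpha_1)$ otherwise.*

*(iii) Under the conditions of (i) and (ii), the first component has the oracle property. The second has it unless $\kappa<2\alpha_2$ and $\zeta_1>\zeta_2$, in which case every estimator misses the oracle rate by a power of $n$.*

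When both multipliers have infinite variance, $\zeta_j=\kappa+\alpha_jp_j/s_j$. In the setting of (iii), exactly one component then loses the oracle property, unless $\alpha_1p_1/s_1=\alpha_2p_2/s_2$. The loser is the one with the smaller product. Equal dimension and smoothness give no protection, since a difference in returns to scale is enough.

Table 1 gives the exponents for the example in the Introduction. There $M_1\ge M_2$ and $p_1=3$, so Theorem 2 shows that they are minimax in every row.

**Table 1:** Exponents for $\alpha_1=\alpha_2=1$, $s_1=s_2=2$, $p_1=3$, $p_2=1$

| Tail index | Component 1 | Component 2 | Oracle for component 2 |
|---|---|---|---|
| $\kappa>2$ | 2/7 | 2/5 | 2/5 |
| $\kappa=3/2$ | 1/3 | 7/15 | 1/2 |
| $\kappa=1$ | 2/5 | 14/25 | 2/3 |

## 5 Conclusion

Homogeneity does more than remove one dimension. When signal relative to noise has infinite variance, it also yields faster rates, and (2.2) describes how the gain is shared among the components. We have not determined the exact rate for arbitrary size distributions when a nuisance component has only two or three inputs. Theorem 3 shows that it needs a different formula. We have also taken the smoothness as known, and we do not claim that the order $q$ in A5 is minimal.

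## Appendix

**Lemma 1.** (Rate Equations) *Let $m\ge1/\min_jS_j(\mathbf 1)$.*

*(i) The system $mx_j^{\gamma_j}S_j(x)=1$, $j\le J$, has a unique positive solution $r(m)$, and $m^{-1/\gamma_j}\le r_j(m)\le1$.*

*(ii) If $B^{-1}\le mx_j^{\gamma_j}S_j(x)\le B$ for all $j$, then $B^{-1/\gamma}\le x_j/r_j(m)\le B^{1/\gamma}$ for all $j$.*

*(iii) For $m'\ge m$ we have $1\le r_j(m)/r_j(m')\le(m'/m)^{1/\gamma}$.*

*Proof.* Consider the box $\prod_j[m^{-1/\gamma_j},1]$. The continuous function $mx_j^{\gamma_j}S_j(x)-1$ is nonpositive on the lower $j$th face. It is nonnegative on the upper one, where $S_j(x)\ge S_j(\mathbf 1)$. The Poincaré–Miranda theorem gives a solution.

Now suppose $\theta=\max_kx_k/z_k\ge1$ is attained at $j$. Then $D(x)\le\theta^2D(z)$, so $S_j(x)\ge S_j(z)$ and

$$x_j^{\gamma_j}S_j(x)\ge\theta^{\gamma}z_j^{\gamma_j}S_j(z).$$

Applying this in both orders to $x$ and $r(m)$ proves (ii), and hence uniqueness. Applying it in both orders to $r(m)$ and $r(m')$ proves (iii). ∎

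**Lemma 2.** (Error of the Recursion) *Assume A1–A5, with iid $N(0,1)$ errors independent of the covariates. Let $x_t\in(0,1]^J$ be nonrandom, with*

$$x_{j0}\ge m_0^{-1/\gamma_j},\qquad1\le x_{j,t-1}/x_{jt}\le(1+\delta)^{1/\gamma},\qquad B^{-1}\le m_tx_{jt}^{\gamma_j}S_j(x_t)\le B.$$

*For suitable tuning constants, $\sup_uE\{\hat\beta_{jt}(u)-\beta_j(u)\}^2\le Cx_{jt}^2$ for all $j,t$. The constants may depend on $B$.*

*Proof.* **Step 1: rescaling.** Work in $\bigoplus_jL^2[0,1]^{p_j}$. Put

$$\omega_{jt}=x_{jt}^{-1-\gamma_j/2},\qquad e_{jt}=\omega_{jt}(\hat\beta_{jt}-\beta_j),\qquad\Omega=\operatorname{diag}(\omega_{jt}/\omega_{j,t-1}).$$

We suppress $t$ where possible. Let $Z_j=A_j\omega_{jt}^{-1}\{m_t/D(x_t)\}^{1/2}$. It is bounded, and $EZ_j^2\in[1/B,B]$. Define the self-adjoint operator $G$ by

$$\langle\phi,G\phi\rangle=E\Big\{\sum_jZ_j\phi_j(U_j)\Big\}^2.$$

With $\Pi=\bigoplus_j\Pi_{jt}$, recursion (2.3) reads

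$$e_t=(I-\eta\Pi G)\Omega e_{t-1}+\xi_t, \tag{A.1}$$

where $\xi_t$ has mean zero given the earlier batches.

Write $\bar\phi_j=\int\phi_j$. By A3 and A4,

$$\langle\phi,G\phi\rangle\ge\frac1L\Big[E\Big(\sum_jZ_j\bar\phi_j\Big)^2+\sum_jEZ_j^2\,\|\phi_j-\bar\phi_j\|^2\Big]\ge\frac{\|\phi\|^2}{L^2B}.$$

Also $\|G\|\le JLB$. Take $\eta=1/(2JLB)$ and $c_0=\eta/(L^2B)$. Then $\|I-\eta G\|\le1-c_0$.

The operator $G$ has the form

$$(G\phi)_j=g_j\phi_j+\sum_{k\ne j}\int g_{jk}(\cdot,v)\phi_k(v)\,dv.$$

Here $g_j$ and $g_{jk}$ are the expectations of $Z_j^2$ and $Z_jZ_k$ times the conditional densities in A5. Their derivatives up to order $q$ are bounded by $LB$, and $0\le1-\eta g_j\le1-c_0$.

**Step 2: a weak norm.** Let $|\phi|_l^2=\sum_j\sum_{|\nu|=l}\|\partial^\nu\phi_j\|^2$. By Step 1 and Leibniz's rule, for $0\le l\le q$,

$$|(I-\eta G)\phi|_l\le(1-c_0)|\phi|_l+C\sum_{l'<l}|\phi|_{l'}.$$

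Hence, for a small constant $\theta$, the norm $\|\phi\|_*=\sum_{l\le q}\theta^l|\phi|_l$ satisfies

$$\|(I-\eta G)\phi\|_*\le(1-c_0/2)\|\phi\|_*.$$

Choose $\delta$ so that the entries of $\Omega$ are at most $1+c_0/2$, and put $\lambda=1-c_0^2/4$. For the dual norm $W(e)=\sup_{\|\phi\|_*\le1}\langle\phi,e\rangle$ we obtain

$$W\{(I-\eta G)\Omega e\}\le\lambda W(e),\qquad\|(Ge)_j-g_je_j\|_\infty\le CW(e). \tag{A.2}$$

The second bound follows by testing against $g_{jk}(u,\cdot)$.

**Step 3: bias.** Put $\bar e_t=Ee_t$, $e'=\Omega\bar e_{t-1}$, and

$$W_t=W(\bar e_t),\qquad V_t=\max_j\max_{Q\in\mathcal Q_{jt}}\|\bar e_{jt}\|_{L^2(Q)}.$$

Let $v_j\le bx_{jt}^{\gamma_j}\le b$ be the volume of the cubes in $\mathcal Q_{jt}$. The partitions are nested, so

$$(I-\Pi_{jt})\bar e_{jt}=(I-\Pi_{jt})e'_j=-\omega_{jt}(I-\Pi_{jt})\beta_j.$$

By Taylor's theorem this function is bounded by $Cx_{jt}^{-\gamma_j/2}$. Its $L^2(Q)$ norm is therefore at most $C$. From (A.1),

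$$\bar e_{jt}=\Pi_{jt}\{(1-\eta g_j)e'_j\}+(I-\Pi_{jt})e'_j-\eta\Pi_{jt}\{(Ge')_j-g_je'_j\}.$$

The projection acts cube by cube, and each cube lies in a cube of the previous partition. With (A.2) this gives

$$V_t\le\lambda V_{t-1}+C\sqrt b\,W_{t-1}+C. \tag{A.3}$$

Next write $\bar e_t=(I-\eta G)e'+\eta(I-\Pi)Ge'$. For $\|\phi\|_*\le1$, piecewise polynomial approximation in Sobolev spaces gives

$$\|(I-\Pi_{jt})\phi_j\|\le Cv_j^{q/p_j}\le C\sqrt{v_j}.$$

Moreover $\|(Ge')_j\|\le C(v_j^{-1/2}V_{t-1}+W_{t-1})$. Therefore

$$W_t\le CV_{t-1}+(\lambda+C\sqrt b)W_{t-1}. \tag{A.4}$$

The constants in (A.3) and (A.4) do not depend on $b$. Fix $b$ so small that the coefficient matrix of this pair of inequalities has spectral radius below one. Since $V_0,W_0\le C$, we get $V_t\le C$ for all $t$. Equivalence of norms on polynomials now yields

$$\|\bar e_{jt}\|_\infty\le Cv_j^{-1/2}V_t+Cx_{jt}^{-\gamma_j/2}\le Cx_{jt}^{-\gamma_j/2}.$$

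So the bias of $\hat\beta_{jt}$ is at most $Cx_{jt}$, with $C$ free of $\Lambda$.

**Step 4: variance.** The centered error $z_t=e_t-\bar e_t$ lies in the range of $\Pi$, and so does $\Omega z_{t-1}$. Thus

$$z_t=\Pi(I-\eta G)\Omega z_{t-1}+\xi_t,$$

and the operator here has norm at most $\lambda$. Let $\Sigma_t=\sup_{\|\phi\|=1}E\langle\phi,z_t\rangle^2$. Then

$$Ez_{jt}(u)^2\le K_{jt}(u,u)\Sigma_t\le Cx_{jt}^{-\gamma_j}\Sigma_t,$$

and with Step 3,

$$E\{\hat\beta_{jt}(u)-\beta_j(u)\}^2\le C(1+\Sigma_t)x_{jt}^2. \tag{A.5}$$

Using (A.5) at stage $t-1$, we have $E(\hat\varepsilon_i^2\mid A_i,U_i)\le C(1+\Sigma_{t-1})D_i(x_t)$ for $i\in\mathcal B_t$. Now $\langle\phi,\xi_t\rangle$ is the conditionally centered batch mean of

$$\eta\,\{m_t/D_i(x_t)\}^{1/2}\,\hat\varepsilon_i\sum_jZ_{ij}(\Pi\phi)_j(U_{ij}).$$

For $\|\phi\|=1$ its second moment is at most $C(1+\Sigma_{t-1})/\Lambda$. Hence

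$$\Sigma_t\le\lambda^2\Sigma_{t-1}+C(1+\Sigma_{t-1})/\Lambda,\qquad\Sigma_0=0.$$

For large $\Lambda$ this gives $\Sigma_t\le1$, and (A.5) completes the proof. ∎

**Proof of Theorem 1.** Given the covariates, $\hat\beta_{jt}$ is linear in the responses. Its mean squared error can only increase if the errors are replaced by independent standard normals, so we make that replacement.

For $x\in(0,1]^J$ we have $S_j(x)\ge x_j^2/L$. Hence $r_j(m)^{2+\gamma_j}\le L/m$, and for $L\le m\le n$,

$$S_j(r(m))=m^{-1}r_j(m)^{-\gamma_j}\ge L^{-1}n^{-2/(2+\gamma)}.$$

Each $\hat S_j$ is a mean of variables in $[0,1]$. By Chernoff's bound, $\hat S_j/S_j\in[1/2,2]$ at $\mathbf 1$ and at all $r(m_t)$, $t\le t^*$, for all $j$, outside an event of probability at most $Cn\exp(-cn^{\gamma/(2+\gamma)})$. This probability is $O(r_j(n)^2)$, because $r_j(n)\ge n^{-1/\gamma}$. Clipping therefore takes care of the exceptional event.

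Off that event, Lemma 1 for the empirical law shows that $x_{jt}$ is within a factor $2^{1/\gamma}$ of $r_j(m_t)$. It follows that, given the first half of the sample, the hypotheses of Lemma 2 hold with $B=2^{(4+\max_k\gamma_k)/\gamma}$. Since $m_{t^*}\asymp n$, Lemma 1(iii) gives $x_{jt^*}\le Cr_j(n)$, and the bound follows. If no batch fits, then $n\le C$ and the claim is trivial. ∎

For the lower bound we need a family of perturbations. Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $[0,1]^p$ and supported in $[-1,2]^p$. Partition $[0,1]^p$ into cubes $Q=u_Q+[0,h]^p$. For multi-indices $\nu$ put

$$\varphi_{Q\nu}(u)=4^{-|\nu|}z^\nu\chi(z),\quad z=(u-u_Q)/h,\qquad F_\theta=\sum_{Q,\nu}\theta_{Q\nu}\varphi_{Q\nu}.$$

Derivatives of $z^\nu\chi(z)$ of any fixed order are bounded by $2^{|\nu|}$ times a polynomial in $|\nu|$. The supports have bounded overlap. So $ch^sF_\theta$ lies in the unit Hölder ball of order $s$ whenever all $|\theta_{Q\nu}|\le1$. We write $|\theta|$ for the Euclidean norm.

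**Lemma 3.** (Absorbing a Perturbation) *Let $U_1,\dots,U_n$ be independent on $[0,1]^p$ with densities at most $L^2$. Let $a_i,d_i$ be real numbers with $h^p\sum_i\psi_p(a_i)\le1$. There is a finitely supported $\theta$, depending measurably on these data, such that*

$$E\Big[|\theta|^2+\sum_i\{d_i-a_iF_\theta(U_i)\}^2\Big]\le C\sum_i\frac{d_i^2}{1+a_i^2}.$$

*Proof.* Put

$$\mathcal S=\{i:|a_i|>1\},\qquad\rho_{il}=|U_i-U_l|/h,\qquad\mu_{il}=\min(a_l^2,\rho_{il}^{-2}).$$

Write $l\sim i$ if $l\ne i$ and $\rho_{il}\le4\sqrt p$. For $i\in\mathcal S$, use the coordinate $z$ of the cube containing $U_i$, let $z_l$ be the coordinate of $U_l$, and define

$$P_i(z)=\prod_{l\sim i,\ |a_l|\rho_{il}>1}\frac{\langle z-z_l,\,z_i-z_l\rangle}{\rho_{il}^2}.$$

Then $\chi P_i=F_{\theta_i}$ for a finitely supported $\theta_i$. This function equals one at $U_i$. It vanishes at each $U_l$ that appears in the product, and at each $U_l$ with $\rho_{il}>4\sqrt p$.

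The norm $\|\sum c_\nu z^\nu\|_1=\sum4^{|\nu|}|c_\nu|$ is submultiplicative, and $\|P_i\|_1$ bounds both $|\theta_i|$ and $\sup|F_{\theta_i}|$. Each factor of $P_i$ has squared norm at most $C\rho_{il}^{-2}=C\mu_{il}$. Each $l\sim i$ absent from the product has $a_l^2=\mu_{il}$. Therefore

$$H_i:=|\theta_i|^2+\sum_{l\ne i}a_l^2F_{\theta_i}(U_l)^2\le\prod_{l\sim i}(1+C\mu_{il}).$$

Let $N_i=1+\#\{l\in\mathcal S:l\sim i\}$, so that $N_i\le\prod_{l\sim i}(1+1_{l\in\mathcal S})$. If $l\in\mathcal S$ and $l\sim i$, then $\mu_{il}\ge1/(16p)$. After enlarging $C$ we thus have $N_iH_i\le\prod_{l\sim i}(1+C\mu_{il})$.

Given $U_i$, the factors are independent, and

$$E(\mu_{il}1_{l\sim i}\mid U_i)\le L^2h^p\int_{|z|\le4\sqrt p}\min(a_l^2,|z|^{-2})\,dz\le Ch^p\psi_p(a_l).$$

Hence $EN_iH_i\le e^C$.

Take $\theta=\sum_{i\in\mathcal S}(d_i/a_i)\theta_i$. The residual at $l$ is

$$d_l1_{l\notin\mathcal S}-a_l\sum_{i\in\mathcal S\setminus\{l\}}(d_i/a_i)F_{\theta_i}(U_l).$$

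Any two indices that contribute to this sum, or to the same coordinate of $\theta$, are related by $\sim$. By Cauchy–Schwarz, the quantity to be bounded is at most

$$2\sum_{l\notin\mathcal S}d_l^2+2\sum_{i\in\mathcal S}(d_i/a_i)^2N_iH_i.$$

Taking expectations proves the lemma. ∎

**Proof of Theorem 2.** **Step 1: the ordering.** Since $t/(D_{k-1}+t)$ increases with $t$,

$$\min(1,a_k^2)\le\frac{2w_k^2}{D_k}\le\frac{2\sum_{l\ge k}w_l^2}{D_J}.$$

By (2.2) and the ordering of the $M_l$,

$$nE\min(1,a_k^2)\le2JM_k. \tag{A.6}$$

If $p_k\ge3$ or $|A_k|\le L$, then $\psi_{p_k}(a_k)\le L^2\min(1,a_k^2)$. This proves the assertion about $\tau_j$. For the lower bound we may assume $\tau_j<\infty$.

**Step 2: the prior.** Set $\beta_k=0$ for $k>j$. For $k\le j$, use the coarsest dyadic partition with $h_k^{p_k}\le b_0/(\tau_jM_k)$, where $b_0$ is a small constant chosen below. Put

$$\beta_k=\lambda r_kF_{\vartheta_k},\qquad\lambda=c_1\tau_j^{-1/\gamma}\le1.$$

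Let the coordinates of the $\vartheta_k$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Since $h_k^{s_k}\ge c(b_0/\tau_j)^{1/\gamma}r_k$, a small $c_1=c_1(b_0)$ ensures $\beta_k\in\mathcal H_k$.

Fix $u$, and let $Q$ be a cube of the $j$th partition that contains it. Let $\mathcal A$ be the event that

$$\sum_{k<j}h_k^{p_k}\sum_i\psi_{p_k}(a_{ik})\le1\qquad\text{and}\qquad\sum_ia_{ij}^2\varphi_{Q0}(U_{ij})^2\le1.$$

By Markov's inequality, the first condition fails with probability at most $b_0$. If the second fails, then $\sum_i\min\{1,a_{ij}^2\varphi_{Q0}(U_{ij})^2\}\ge1$. By A3 and (A.6), this has probability at most $2JL3^{p_j}b_0$. Choose $b_0$ so that $P(\mathcal A)\ge1/2$.

**Step 3: successive absorption.** Let $\mathcal F_k$ be generated by all $A_i$ and by all $U_{il}$ with $l>k$. Then $\mathcal A\in\mathcal F_{j-1}\subset\dots\subset\mathcal F_0$. Given $\mathcal F_k$, the $U_{ik}$ are independent with densities at most $L^2$.

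Start from $d_i^{(j-1)}=w_{ij}\varphi_{Q0}(U_{ij})$. On $\mathcal A$, for $k=j-1,\dots,1$ in turn, apply Lemma 3 conditionally on $\mathcal F_k$, with $a_i=a_{ik}$ and $d_i=d_i^{(k)}/\sqrt{D_{i,k-1}}$. Call the resulting vector $\theta_k$, and set

$$d_i^{(k-1)}=d_i^{(k)}-w_{ik}F_{\theta_k}(U_{ik}).$$

This is $\mathcal F_{k-1}$-measurable. Put $\mathcal E_k=\sum_i(d_i^{(k)})^2/D_{ik}$. Because $D_{k-1}(1+a_k^2)=D_k$, the lemma gives

$$E(|\theta_k|^2+\mathcal E_{k-1}\mid\mathcal F_k)\le C\mathcal E_k.$$

On $\mathcal A$ we have $\mathcal E_{j-1}\le1$. So

$$\Xi=\sum_{k<j}|\theta_k|^2+\sum_i(d_i^{(0)})^2$$

satisfies $E\Xi1_{\mathcal A}\le C$. With probability at least $1/4$, therefore, $\mathcal A$ occurs and $\Xi\le4C$.

**Step 4: the information bound.** Fix such a design. Consider the direction in parameter space that equals $-\theta_k$ in block $k<j$, and equals the unit vector of $(Q,0)$ in block $j$. In this direction, $\beta_j(u)$ has derivative $\lambda r_j$, and the mean of $y_i$ has derivative $\lambda d_i^{(0)}$.

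We use the van Trees argument (Gill and Levit, 1995), conditioning on the coordinates outside the finite support of the direction. Let $\dot\ell$ be the directional derivative of the joint log density of parameter and responses. Integration by parts gives, for any estimator,

$$E[\{\tilde\beta_j(u)-\beta_j(u)\}\dot\ell]=\lambda r_j.$$

Also

$$E\dot\ell^2=\pi^2\Big(1+\sum_{k<j}|\theta_k|^2\Big)+\lambda^2\sum_i(d_i^{(0)})^2\le\pi^2(1+\Xi).$$

By Cauchy–Schwarz, the Bayes risk at $u$ given the design is at least $c\lambda^2r_j^2$. The prior depends on neither the design nor $u$. Averaging over both gives $\mathcal R_j\ge c\lambda^2r_j^2$. ∎

**Proof of Theorem 3.** Condition A4 follows from the sufficient condition in Section 3. Let $x_1=n^{-1/\gamma_1}$ and $x_2=(x_1^2/n)^{1/(2+\gamma_2)}\le x_1$. Then $S_1(x)\asymp1$ and $S_2(x)\asymp x_2^2/x_1^2$. Lemma 1(ii) gives $r_j\asymp x_j$.

Run (2.3) on half of the sample with $x_t=r(m_t)$, and call the unclipped first component $\tilde\beta_1$. It is polynomial on each of $\asymp n$ cubes of side $h$, where $h^{s_1}\asymp r_1$. By Lemma 2, $\Delta=\beta_1-\tilde\beta_1$ satisfies $\sup_uE\Delta(u)^2\le Cr_1^2$.

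On a cube $Q$, split $\Delta$ into a polynomial and the Taylor remainder of $\beta_1$. The remainder is bounded by $Cr_1$. Since $s_1\ge1$, its Lipschitz constant is at most $Cr_1/h$. By equivalence of norms on polynomials, the Lipschitz constant $\ell_Q$ of $\Delta$ on $Q$ then satisfies $E\ell_Q^2\le Cr_1^2/h^2$.

In the other half of the sample, the expected number of cubes containing at least two of the $U_{i1}$ is of order $n$. By the bounded differences inequality, there are at least $cn$ such cubes outside an event of probability $e^{-c'n}$. On that event we return zero. Otherwise, condition on the cube labels, and take the first two observations $i,l$ from each of $\lceil cn\rceil$ such cubes. Then

$$\sigma(y_i-y_l)-\tilde\beta_1(U_{i1})+\tilde\beta_1(U_{l1})=T_i\beta_2(U_{i2})-T_l\beta_2(U_{l2})+\varepsilon^*,$$

where $\varepsilon^*=\Delta(U_{i1})-\Delta(U_{l1})+\sigma(\varepsilon_i-\varepsilon_l)$.

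Put $\rho=|U_{i1}-U_{l1}|/h$. The vectors $(\rho,T_i,T_l,U_{i2},U_{l2})$ are iid across pairs, and $P(\rho\le t)\asymp t^{p_1}$ for $t\le1$. Given these vectors and the first half, the $\varepsilon^*$ are independent. They are also symmetric, as one sees by exchanging $(U_{i1},\varepsilon_i)$ with $(U_{l1},\varepsilon_l)$. After averaging over the first half, they are centered and uncorrelated, with variance at most $C^2(r_1\rho+\sigma)^2$.

Multiply each equation by $\bar A=1/\{C(r_1\rho+\sigma)\}$. The result is a model of the form (2.1) that satisfies A1–A5. Its multipliers are $\bar A(T_i,-T_l)$, and both of its components equal $\beta_2$.

At $(\bar r,\bar r)$, both functions $S_j$ of the new model are of order $E\min(1,\bar r^2\bar A^2)$. Since $\bar r\ge c\sigma$, this is of order $\bar r/r_1$ if $p_1=1$. It is of order $(\bar r/r_1)^2\log n$ if $p_1=2$, where $\bar r/r_1$ is polynomially small. In both cases $n\bar r^{\gamma_2}S_j\asymp1$. Lemma 1(ii) and Theorem 1 give $\mathcal R_2\le C\bar r^2$.

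Finally, $\bar r=o(r_2)$. For $p_1=2$ this is immediate. For $p_1=1$ it holds because $\gamma_2<\gamma_1$ implies $(1+\gamma_1)/(1+\gamma_2)>(2+\gamma_1)/(2+\gamma_2)$. ∎

**Proof of Corollary 4.** (i) We bound $\tau_j$. We have $a_k\asymp\bar a(R)$, where

$$\bar a(t)=t^{\alpha_k}r_k\Big(1+\sum_{l<k}t^{2\alpha_l}r_l^2\Big)^{-1/2}.$$

Also $\psi_p(Ca)\le C^2\psi_p(a)$ for $C\ge1$, so it is enough to work with $\bar a(R)$. Note that $\bar a(1)\le1$, and that for $z\ge1$,

$$z^{-\max_l\alpha_l}\,\bar a(t)\le\bar a(zt)\le z^{\alpha_k}\bar a(t).$$

Let $t_0\in[1,\infty]$ be the first point at which $\bar a=1$. On $\{R<t_0\}$ we have $\psi_{p_k}(\bar a)\le\min(1,\bar a^2)$. The event $\{R\ge t_0\}$ contributes at most $t_0^{-\kappa}E\psi_{p_k}(R^{\alpha_k})$ to $E\psi_{p_k}(\bar a)$. By hypothesis this is at most $Ct_0^{-\kappa}$.

The range $t_0\le R\le2t_0$ shows that $E\min(1,\bar a^2)\ge ct_0^{-\kappa}$. Hence $E\psi_{p_k}(a_k)\le CE\min(1,a_k^2)$, and (A.6) gives $\tau_j\le C$. Theorems 1 and 2 now apply.

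(ii) Direct integration gives $E\min(1,x^2R^{2\alpha_j})\asymp x^{\kappa_j}$ for $x\le1$. This yields the oracle rates.

For the full system, put $x_j=n^{-e_j}$, $R_1=n^{1/\zeta_1}$ and $z=R_1^{\alpha_2}x_2$. Then $R_1^{\alpha_1}x_1=1$. In both cases of the formula, $e_2\ge\alpha_2/\zeta_1$ is equivalent to $\zeta_1\ge\zeta_2$, so $z\le1$. Thus $D(x)\asymp1$ on $\{R\le2R_1\}$. This event already contributes the oracle order, so $S_1(x)\asymp x_1^{\kappa_1}$.

If $\kappa>2\alpha_2$, then $S_2(x)\asymp x_2^2$. If $\kappa<2\alpha_2$, substitute $R=R_1t$ to get

$$S_2(x)\asymp R_1^{-\kappa}\Big[O(z^2)+\int_1^\infty\min\{1,z^2t^{2(\alpha_2-\alpha_1)}\}\,t^{-\kappa-1}dt\Big]\asymp R_1^{-\kappa}z^\nu.$$

In every case $nx_j^{\gamma_j}S_j(x)\asymp1$ for $j=1,2$, and Lemma 1(ii) gives $r_j\asymp x_j$.

(iii) The exponent $e_1$ is the oracle exponent, and so is $e_2$ when $\kappa>2\alpha_2$. Let $\kappa<2\alpha_2$. At $\zeta_1=\zeta_2$ the formula for $e_2$ equals $1/(\gamma_2+\kappa_2)$. It is strictly decreasing in $\zeta_1$, because $\nu\alpha_2>\kappa$. Part (i) completes the proof. ∎
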